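\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\PU}{\mathsf{PU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
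\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Every universal two-qubit gate set has a spectral gap\\ on sufficiently many qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
Let $S$ be a finite set of two-qubit gates that generates a dense subgroup of $\PU(4)$. Consider the walk that applies a random gate from $S$ to a random ordered pair out of $n$ qubits. We prove that its spectral gap is at least $c_S/n$ for all moments at once, provided that $n$ exceeds an absolute constant. The entries of the gates need not be algebraic or Diophantine, and $S$ need not contain inverses or any Clifford gate. Hence these circuits form $\eps$-approximate unitary $t$-designs after $\mathcal O_S(n(nt+\log 1/\eps))$ gates. Also, every two-qubit unitary has an $\eps$-approximation by $\mathcal O_S(\log 1/\eps)$ gates from $S$, using a constant number of borrowed qubits with all-to-all connectivity. The constants are not explicit.
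\end{quote}

\section{Introduction}

The rate at which a random circuit approaches a unitary $t$-design is controlled by the spectral gap of its $t$-th moment operator. Haah, Liu, and Tan~\cite{HLT} proved a gap $\Omega(1/t)$ for random Pauli rotations, and asked for an efficient distribution whose gap does not depend on $t$. Baer and Haah~\cite{BH} showed that Pauli rotations by uniformly random angles have this property, as do Haar random two-qubit gates. For a \emph{finite} gate set, such a bound has required arithmetic information about the matrix entries. We show that for two-qubit gates none is needed.

Call a finite set $S\subset\UU(4)$ \emph{universal} if it generates a dense subgroup of $\PU(4)$. One-qubit gates are included in the form $g\otimes\one$. Write $g_{ij}$ for the gate $g$ applied to the ordered pair of qubits $(i,j)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. For every universal $S\subset \UU(4)$ there is $c_S>0$ such that, for all $n\ge n_0$ and $t\ge1$,
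\begin{equation}\label{eq:main}
\norm[\Big]{\E_{g\in S}\ \E_{i\ne j}\,(g_{ij}\otimes\bar g_{ij})^{\otimes t}-\E_{U\sim\SU(2^n)}(U\otimes\bar U)^{\otimes t}}\le 1-\frac{c_S}{n}.
\end{equation}
All averages are uniform, and the norm is the operator norm. The same bound holds in every unitary representation of $\PU(2^n)$.
\end{theorem}

The order $1/n$ is optimal, since a given qubit is touched with probability $2/n$.

\begin{corollary}\label{cor:main}
For every universal $S\subset\UU(4)$ there is $C_S$ such that the following hold for $n\ge n_0$, $t\ge 1$, and $0<\eps<1/2$.
\begin{enumerate}
\item[(i)] A product of $k\ge C_S\,n(nt+\log\frac1\eps)$ independent uniformly random gates $g_{ij}$, $g\in S$, is a unitary $t$-design with relative error $\eps$.
\item[(ii)] Every $n$-qubit unitary is, up to a phase, within operator norm distance $\eps$ of a product of at most $C_S\,n4^n\log\frac1\eps$ gates $g_{ij}$, $g\in S$.
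\end{enumerate}
\end{corollary}

Appendix~\ref{sec:pauli} gives an application to Pauli rotations by a fixed angle.

\subsection{Earlier spectral gap bounds}

For continuous gate distributions the picture is by now precise. Following~\cite{BHH,HLT,CHH}, gaps independent of the representation were proved in~\cite{BH}, and several were computed exactly in~\cite{DF}. Bounded-degree expanders built from Clifford gates and the $T$ gate are derived in~\cite{ABH}.

The usual way to pass to a finite set $S$ is to compare it with the Haar measure on two qubits. This costs the gap of $S$ in $\PU(4)$. Bourgain and Gamburd~\cite{BG08,BG12} proved that this gap is positive when the entries are algebraic. Benoist and de Saxc\'e~\cite{BdS} extended their theorem to all compact simple groups, and showed that a gap is equivalent to an ``almost Diophantine'' condition. Whether every dense generating set has a gap is a well-known problem; see~\cite{GJS}, and~\cite{PS} for a recent zero-one law for random pairs in $\SU(2)$. For arbitrary $S$, the general bounds in the literature lose a power of $\log t$~\cite{Var}, and the resulting design bounds inherit this loss~\cite{OSH}. Theorem~\ref{thm:main} removes it.

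We do not prove a gap in $\SU(2)$ or $\PU(4)$. The extra qubits are essential to the argument, and so is the freedom to apply gates to any pair. The constant $n_0$ comes from a compactness argument, and we give no value for it or for $c_S$.

\subsection{Consequences}

\paragraph{Gate synthesis.}
Apply Corollary~\ref{cor:main}(ii) on $n_0$ qubits to $V\otimes\one$, where $V$ acts on one or two qubits. This approximates $V$ with $\mathcal O_S(\log1/\eps)$ gates. The other qubits may start in any state and are restored up to the same error. By counting, the dependence on $\eps$ is optimal. For general gate sets, Kuperberg's form of the Solovay--Kitaev theorem gives length $\mathcal O(\log^{1.441}1/\eps)$ when inverses are available~\cite{Kup}, and the exponent is larger without them~\cite{BSZ}. Those results are efficient algorithms and use no extra qubits. Ours is an existence statement, deduced from the gap as in~\cite{HRC}.

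\paragraph{Discrete angles.}
The discretization in~\cite[Appendix~A]{HLT} uses $2t$ rotation angles for the $t$-th moment. On $n\ge n_0$ qubits, the two angles $0$ and $\theta$ give a gap independent of both $n$ and $t$, for any fixed $\theta\notin\frac\pi2\ZZ$ (Proposition~\ref{prop:pauli}).

\subsection{Outline of the argument}

The proof has three parts.

\emph{A model with a gap.} In Sections~\ref{sec:root}--\ref{sec:casimir} we let $\SU(2)$ act on the planes of $\CC^N$ spanned by two roots $e_i-e_j$ and $e_k-e_l$. These \emph{root gates} obey relations that hold whatever the entries are. For large $N$ the relations force a contraction: an almost invariant vector, after a small correction, is moved much less by certain long words than by the generators. We iterate, with these words as new generators. This produces elements at every distance from the identity that all nearly fix one vector. The quadratic Casimir operator, which is the main tool of~\cite{HLT}, rules this out.

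\emph{Transfer.} In Section~\ref{sec:transfer} we show that a finitely generated dense subgroup of $\PU(D)$ has a gap as soon as some of its elements preserve a subspace of dimension at least four and have a gap there. Their action on the orthogonal complement can be arbitrary. This step uses the criterion of~\cite{BdS}.

\emph{Finding the model inside a circuit.} The swap of two qubits is the reflection in the singlet, so its conjugate by any gate is the reflection in a single state. In the Schmidt bases of that state, this reflection conserves the number of excitations. In Section~\ref{sec:gates} we build root gates from it in the one-excitation sector.

The first part borrows several ideas. Extracting a cocycle from almost invariant vectors is standard in the study of property~(T)~\cite{Sha}. Expanding the square of a Laplacian according to overlaps follows~\cite{KKN}. Ozawa~\cite{Oza} showed that, in large rank, an inequality for the squared Laplacian can substitute for property~(T) in groups that lack it. The spaces $H_A$ and the compressions in Section~\ref{sec:limit} are modeled on tame representations of the infinite symmetric group~\cite{Lie,Ols}. The long words combine Thom's almost laws~\cite{Thom} with the commutators of the Solovay--Kitaev theorem~\cite{KSV}.

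\section{Root gates}\label{sec:root}

All representations are unitary, and those of compact groups are continuous. We write $\Pi$ for the projector onto the invariant vectors, $[g,h]=g^{-1}h^{-1}gh$, and $[N]=\{1,\dots,N\}$. We often omit the symbol for a representation.

Positive integers are called \emph{sites}, and $e_i$ is the basis vector of $\ell^2$ at site $i$. A \emph{quadruple} is an ordered tuple $a=(a_1,a_2,a_3,a_4)$ of distinct sites.

\begin{definition}
For $u\in\SU(2)$, the \emph{root gate} $u_a$ acts as $u$ in the orthonormal basis
\[
(e_{a_1}-e_{a_2})/\sqrt2,\qquad (e_{a_3}-e_{a_4})/\sqrt2,
\]
and as the identity on the orthogonal complement of these two vectors.
\end{definition}

Let $E_N\subset\CC^N$ be the subspace of vectors with coordinate sum zero. For $a\subset[N]$ we regard $u_a$ as an element of $\SU(E_N)$. For a triple $\bu=(u_1,u_2,u_3)\in\SU(2)^3$ and a vector $\xi$ in a representation of $\SU(E_N)$, put
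\begin{equation}
d(\bu;\xi)^2=\E_{a\subset[N]}\sum_{r=1}^3\norm{(u_r)_a\,\xi-\xi}^2 .
\end{equation}

\begin{theorem}\label{thm:root}
There are an integer $N\ge5$, a nonempty open set $\mathcal U\subset\SU(2)^3$, and a constant $C$ such that
$\norm{\xi-\Pi\xi}\le C\,d(\bu;\xi)$
for all $\bu\in\mathcal U$ and all vectors $\xi$ in all representations of $\SU(E_N)$.
\end{theorem}

The proof changes the triple repeatedly, so we use only relations that hold for all triples. Let $\FF$ be the free group on $x_1,x_2,x_3$, with word length $\abs{\cdot}$ and derived series $\FF^{(k)}$. For $w\in\FF$, let $w_a$ denote the function $\bu\mapsto w(\bu)_a$ on $\SU(2)^3$. These functions generate a group $\GG$ under pointwise multiplication. For a set $A$ of sites, $\GG_A$ is the subgroup generated by the $w_a$ with $a\subset A$. Each triple defines a homomorphism $\GG_{[N]}\to\SU(E_N)$ by evaluation.

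Permutations of the sites, always finitely supported, act on $\GG$ by conjugation. In particular, $h\in\GG_{[4]}$ has a copy $h_c$ on every quadruple $c$.

\begin{lemma}\label{lem:relations}
The following hold in $\GG$.
\begin{enumerate}
\item[(R1)] If $A\cap B=\emptyset$, then $\GG_A$ and $\GG_B$ commute.
\item[(R2)] Let $A$ be finite, and label distinct sites by the pairs $(i,q)\in A\times[4]$. For $g\in\GG_A$, let $\hat g$ be the product of its copies on the columns $A\times\{q\}$. For $h\in\GG_{[4]}$, let $\check h$ be the product of its copies on the rows $\{i\}\times[4]$. Then $\hat g$ and $\check h$ commute.
\item[(R3)] Let $V$ be a subgroup of $\FF$ and let $w\in V^{(2)}$. Then $w_a$ is a product of elements $v_c$, where $v\in V$ and $c$ contains at most one site of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(R1) is clear. In (R2) the two elements act on $\CC^A\otimes\CC^4$ as $g\otimes\one$ and $\one\otimes h$.

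For (R3), choose a quadruple $c$ of new sites. Set $(\alpha_1,\dots,\alpha_4)=(e_{a_1},e_{a_2},e_{c_1},e_{c_2})$ and
\[
(\beta_1,\dots,\beta_4)=(e_{a_3},e_{a_4},e_{c_3},e_{c_4})
\quad\text{or}\quad
(\beta_1,\dots,\beta_4)=-(e_{a_4},e_{a_3},e_{c_4},e_{c_3}).
\]
Let $v^{km}$ act as $v$ in the basis $(\alpha_k-\alpha_m)/\sqrt2$, $(\beta_k-\beta_m)/\sqrt2$. With either choice this is a root gate, and $v^{12}=v_a$. For $z=[v,y]$ we claim that
\begin{equation}\label{eq:R3}
z^{12}z^{34}=z^{13}z^{24}\,z^{14}z^{23}\,[v^{13}v^{24},\,y^{14}y^{23}]^{-2}.
\end{equation}
Identify the span of the $\alpha_k,\beta_k$ with $\CC^2\otimes\CC^4$, and decompose the second factor along
\[
(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1),\quad(1,1,1,1).
\]
Everything is trivial on the last block. On the first three blocks,
\[
v^{12}v^{34}=(1,v,v),\qquad v^{13}v^{24}=(v,1,v),\qquad v^{14}v^{23}=(v,v,1).
\]
So \eqref{eq:R3} reads $(1,z,z)=(z^2,z,z)(z^{-2},1,1)$, which is true.

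Write $w$ as a product of commutators of elements of $V^{(1)}$, and apply \eqref{eq:R3} with the first choice of the $\beta_k$. This expresses $w_a$ by elements of $V^{(1)}$ on quadruples that contain sites of $a$ only in positions $1$ and $3$. Treat each of these in the same way with the second choice, taking the new sites outside $a$. The second choice separates positions $1$ and $3$, which proves (R3).
\end{proof}

\section{Second differences in large dimension}\label{sec:limit}

In a representation of $\GG_{[N]}$, write $x_{r,a}=(x_r)_a$ and define
\[
D_a=\sum_{r=1}^3(x_{r,a}-1)^\dag(x_{r,a}-1),\qquad \Delta=\E_{a\subset[N]}D_a .
\]
For $w\in\FF$ let
\[
\norm w_*=\sup\{\norm{w(U_1,U_2,U_3)-\one}:U_1,U_2,U_3\in\UU(16)\}.
\]
This also bounds $\norm{w-\one}$ in all smaller dimensions. The next proposition says that, for nearly harmonic vectors, first differences behave as if they lay in representations of dimension at most $16$.

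\begin{proposition}\label{prop:second}
Fix $w\in\FF^{(6)}$, $w'\in\FF$, and $\eta>0$. For all sufficiently large $N$, every vector $\xi$ in every representation of $\GG_{[N]}$ with $\norm{\Delta\xi}^2\le N^{-2}\langle\xi,\Delta\xi\rangle$ satisfies
\begin{equation}
\E_{a\subset[N]}\norm{(w_a-1)(w'_a-1)\xi}^2\le\big(\norm w_*\abs{w'}+\eta\big)^2\langle\xi,\Delta\xi\rangle .
\end{equation}
\end{proposition}

The proof occupies this section.

\subsection{The limiting cocycle}

Suppose that there are counterexamples $\xi_N$ for infinitely many $N$. Scale them so that $\langle\xi_N,\Delta\xi_N\rangle=1$. Induce the representation to $\GG_{[N]}\rtimes S_N$, and spread $\xi_N$ evenly over the $N!$ summands. This preserves all quantities in the proposition. So we may assume that permutations act and fix $\xi_N$. Then $\langle\xi_N,D_a\xi_N\rangle=1$ for every $a$.

Take an ultraproduct of these Hilbert spaces along a nonprincipal ultrafilter. Both $\GG$ and the permutations act on it. The bounded sequences $((g-1)\xi_N)_N$ define vectors $b(g)$ with
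\[
b(gh)=g\,b(h)+b(g),\qquad b(\sigma)=0\text{ for permutations }\sigma,\qquad \norm{b(w'_a)}\le\abs{w'}.
\]
By assumption,
\begin{equation}\label{eq:contra}
\norm{(w_a-1)\,b(w'_a)}\ge\norm w_*\abs{w'}+\eta .
\end{equation}

For a finite set $A$ of sites, let $H_A$ be the space of vectors fixed by $\GG_{A^c}$ and by the permutations of $A^c$. Let $P_A$ be its projector, which commutes with $\GG_A$. For $\abs A=4$, put
\[
\delta_A=-\E_{a}\sum_r\big(b(x_{r,a})+b(x_{r,a}^{-1})\big),
\]
where $a$ ranges over the orderings of $A$. This vector is represented by the sequence $\E_aD_a\xi_N$.

\begin{lemma}\label{lem:tame}
(i) $b(g)\in H_A$ for $g\in\GG_A$. (ii) $P_AP_B=P_{A\cap B}$. (iii) $P_{\{i\}}\delta_A=0$ for $i\in A$.
\end{lemma}

\begin{proof}
At finite $N$, let $\gamma_j$ be the inner product of the representatives of $\delta_A$ and $\delta_B$ when $\abs{A\cap B}=j$. It is real, it depends only on $j$ and $N$, and $\abs{\gamma_j}\le12$ because $0\preceq D_a\preceq12$. If $p_j$ is the probability that two independent $4$-subsets of $[N]$ share $j$ sites, then $\norm{\Delta\xi_N}^2=\sum_jp_j\gamma_j$. Since $p_2+p_3+p_4=\mathcal O(N^{-2})$, we have
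\[
p_0\gamma_0+p_1\gamma_1=\mathcal O(N^{-2}),\qquad p_0\to1,\qquad Np_1\to16 .
\]
By (R1), for disjoint $a$ and $c$,
\[
\gamma_0=\sum_{r,s}\norm{(x_{r,c}-1)(x_{s,a}-1)\xi_N}^2\ge0 .
\]
Hence $\gamma_0\to0$ and $\limsup\gamma_1\le0$. The first limit says that $x_{r,c}$ fixes $b(x_{s,a})$. Permutations away from $a$ fix it too. The cocycle identity now gives (i).

For (ii), take $v\in H_B$. Choose permutations $\sigma_m$ that fix $A$ pointwise and move $B\setminus A$ to sites larger than $m$. Let $v'$ be a weak limit point of $\sigma_mv$. Each gate or permutation supported outside $A\cap B$ fixes $\sigma_mv$ for large $m$, so $v'\in H_{A\cap B}$. As $P_A\sigma_m=P_A$, we obtain $P_Av=P_Av'=v'$. Thus $P_AH_B\subset H_{A\cap B}$, which is (ii).

For (iii), choose $B$ with $A\cap B=\{i\}$. A permutation fixing $i$ takes $\delta_A$ to $\delta_B$, so $P_{\{i\}}\delta_A=P_{\{i\}}\delta_B$. By (i) and (ii), $\norm{P_{\{i\}}\delta_A}^2=\langle\delta_A,\delta_B\rangle\le0$.
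\end{proof}

We restrict to the invariant subspace $H=\overline{\bigcup_AH_A}$. By (ii) there is an orthogonal decomposition over finite sets,
\[
H=\bigoplus_BH^\circ_B,\qquad H_A=\bigoplus_{B\subset A}H_B^\circ .
\]
We say that vectors of $H_B^\circ$ have \emph{pattern} $B$, and that the sites of $B$ are \emph{occupied}. An element $g\in\GG_A$ acts locally in the following sense.
\begin{enumerate}
\item[(L)] It does not change which sites outside $A$ are occupied. It fixes the vectors with no occupied site in $A$, and hence preserves their orthogonal complement.
\end{enumerate}
The first assertion holds because $g$ commutes with $P_{B\setminus\{i\}}$ whenever $A\subset B$ and $i\notin A$. The second follows from the definition of $H_B$.

\subsection{Commuting one-site operators}

Let $i\in B$ and $h\in\GG_{[4]}$, and take a quadruple $c$ disjoint from $B$. The transposition of $i$ and $c_q$ identifies $H^\circ_B$ with the space of pattern $(B\setminus\{i\})\cup\{c_q\}$. Compress $h_c$ to the sum of these four spaces. The result is a contraction
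\[
T^i(h)=\big(T^i_{pq}(h)\big)_{p,q\in[4]}\quad\text{on } H_B^\circ\otimes\CC^4,\qquad T^i(h)^\dag=T^i(h^{-1}).
\]
By permutation symmetry it does not depend on $c$, and it describes the same compression for any quadruple that meets a pattern in exactly one site. Let $\calA_B$ be the unital $C^*$-algebra on $H_B^\circ$ generated by all the $T^i_{pq}(h)$. Define operators on $H$ by
\[
Q_{pq}(h)\big|_{H_B^\circ}=\prod_{i\in B}T^i_{pq}(h),
\]
where the empty product is the identity.

\begin{lemma}\label{lem:commute}
The algebra $\calA_B$ is commutative. The operators $Q_{pq}(h)$ commute with $\GG$ and with permutations.
\end{lemma}

\begin{proof}
For $i\ne j$, move $i$ and $j$ into disjoint new quadruples $c$ and $c'$. Compress $h_ch'_{c'}$ to the patterns with one occupied site in each of them. By (L), the entries of the compression are $T^i_{pq}(h)T^j_{p'q'}(h')$. By (R1), the order of the two factors is irrelevant.

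For $i=j$, move $i$ to the position $(q,q')$ of a new $4\times4$ grid. Apply $\check h'$ and then $\hat h$, and take the component in which $(p,p')$ is the only occupied site of the grid. After $\check h'$, the occupied sites of the grid lie in row $q$. By (L), $\hat h$ preserves the set of occupied columns. So only the intermediate pattern with the single site $(q,p')$ contributes, and the result is $T^i_{pq}(h)T^i_{p'q'}(h')$. Applying the two elements in the other order gives the reversed product. They agree by (R2).

Commutation of $Q_{pq}(h)$ with permutations is now clear. Given $A$, take a grid $A\times[4]$ of new sites, and let $\iota_q$ exchange $i$ with $(i,q)$ for all $i\in A$. Since $\check h$ preserves the set of occupied rows,
\begin{equation}\label{eq:Q}
Q_{pq}(h)\,v=P_A\,\iota_p\,\check h\,\iota_q\,v\qquad(v\in H_A).
\end{equation}
For $g\in\GG_A$ we have $\iota_qg=\hat g\iota_q$ on $H_A$, and $P_A\iota_p\hat g=gP_A\iota_p$. So (R2) shows that $Q_{pq}(h)$ commutes with $g$ on $H_A$. The set $A$ can be arbitrarily large.
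\end{proof}

Put
\[
W_p(h)=\sum_{q=1}^4Q_{pq}(h)-1-3P_\emptyset,\qquad K=\bigcap_{p,h}\ker W_p(h).
\]

\begin{lemma}\label{lem:K}
The cocycle $b$ takes values in $K$.
\end{lemma}

\begin{proof}
Take $A=[4]$, $g\in\GG_A$, and a grid as in \eqref{eq:Q}. Relation (R2) gives
\[
(\check h-1)\,b(\hat g)=(\hat g-1)\,b(\check h).
\]
By Lemma~\ref{lem:tame}(i), $b$ is additive on elements with disjoint supports. So $b(\hat g)=\sum_q\iota_qb(g)$, and $b(\check h)$ is a sum of one term for each row. Apply $P_A\iota_p$ to both sides. With $W=W_p(h)$, equation \eqref{eq:Q} and Lemma~\ref{lem:tame}(ii) yield
\[
W\,b(g)=(g-1)z,\qquad z=P_A\iota_p\,b(\check h)\in\sum_{i\in A}H_{\{i\}} .
\]
The vector $z$ does not depend on $g$. Since $(g^{-1}-1)b(g)=-b(g)-b(g^{-1})$, averaging over the orderings $a$ of $A$ gives
\[
\E_a\sum_r\norm{Wb(x_{r,a})}^2=\E_a\sum_r\big\langle W(x_{r,a}^{-1}-1)b(x_{r,a}),\,z\big\rangle=\langle W\delta_A,z\rangle .
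\]
The operator $W$ preserves patterns. By Lemma~\ref{lem:tame}(iii), all patterns in $\delta_A$ have at least two sites, whereas those in $z$ have at most one. So the right side vanishes. Thus $b$ maps the generators into the invariant subspace $K$, and the lemma follows.
\end{proof}

\subsection{Reduction to dimension sixteen}

\begin{lemma}\label{lem:sixteen}
Let $A=[4]$, $a=(1,2,3,4)$, and $w\in\FF^{(6)}$. Then $\norm{w_a-1}\le\norm w_*$ on $K\cap H_A$.
\end{lemma}

\begin{proof}
Write $K=H_\emptyset\oplus K_1\oplus K_2$, where $K_1$ consists of the vectors of $K\ominus H_\emptyset$ annihilated by all products
\[
Q_{pq}(h)\,Q_{p'q}(h),\qquad p\ne p'.
\]
By Lemma~\ref{lem:commute}, each of the three summands is invariant under $\GG$ and permutations. Each is the sum of its intersections with the spaces $H_B^\circ$, and these intersections are $\calA_B$-invariant. The action on $H_\emptyset$ is trivial, so it remains to treat $K_1$ and $K_2$.

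Let $B\ne\emptyset$. A character of the restriction of $\calA_B$ to $K\cap H_B^\circ$ turns each $T^i(h)$ into a scalar $4\times4$ contraction $t^i$, and
\begin{equation}\label{eq:rowsum}
\sum_{q}\prod_{i\in B}t^i_{pq}=1\qquad\text{for every }p.
\end{equation}
We will use that an entry of modulus one in a contraction is the only nonzero entry in its row and in its column.

(Step 1: patterns in $K_2$ have at most two sites.) Suppose that $B$ contains distinct sites $i,j,k$. By \eqref{eq:rowsum} and the Cauchy--Schwarz inequality,
\[
1\le\sum_q\abs{t^i_{pq}}\abs{t^j_{pq}}\abs{t^k_{pq}}\le\max_q\abs{t^k_{pq}} .
\]
So $t^k$ is a monomial unitary matrix, and every character vanishes on $Q_{pq}(h)Q_{p'q}(h)$ for $p\ne p'$. Hence $K\cap H_B^\circ\subset K_1$.

(Step 2: $w_a$ is trivial on $K_1\cap H_A$.) For a character on $K_1\cap H^\circ_B$, the matrix with entries $\prod_it^i_{pq}$ has row sums one and at most one nonzero entry in each column. It is therefore a permutation matrix, and every $t^i$ is a monomial unitary. So $T^i(h)$ is unitary on $(K_1\cap H_B^\circ)\otimes\CC^4$. A compression of a unitary is unitary only if the subspace is invariant. It follows that $h\mapsto T^i(h)$ is a homomorphism here, and that it is the actual action of $h_c$.

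The monomial group $\UU(1)^4\rtimes S_4$ has trivial fourth derived subgroup. Consequently, for $v\in\FF^{(4)}$, the element $v_c$ fixes $K_1\cap H_A$ whenever $c$ contains at most one site of $A$. By (R3) with $V=\FF^{(4)}$, so does $w_a$.

(Step 3: vectors that can be separated into two columns.) Put $M=K_2\cap H_A$, and take a grid as in \eqref{eq:Q}. For $p\ne p'$, let $Y_{pp'}\subset K_2$ be spanned by the vectors with patterns $\{(i,p),(j,p')\}$, where $i,j\in A$. By Step~1 and (L), this space is invariant under $\hat g$ for $g\in\GG_A$. Under the identification
\[
Y_{pp'}\cong(K_2\cap H^\circ_{\{1,2\}})\otimes\CC^4\otimes\CC^4,
\]
the element $\hat g$ acts by the $16\times16$ matrix with entries $T^1_{i'i}(g)T^2_{j'j}(g)$. These lie in a commutative $C^*$-algebra, each of whose characters gives a homomorphism $\GG_A\to\UU(16)$. So $\norm{\widehat{w_a}-1}\le\norm w_*$ on $Y_{pp'}$.

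For $h\in\GG_{[4]}$ and $q\in[4]$, let $X:M\to Y_{pp'}$ be $\check h\iota_q$ followed by the orthogonal projection. By (R2), $Xg=\hat gX$. Let $M_0$ be the intersection of the kernels of all these maps; it is $\GG_A$-invariant. The spectral subspace of $w_a|_M$ for $\{z:\abs{z-1}>\norm w_*\}$ is annihilated by every $X$, so it lies in $M_0$. It therefore suffices to prove the bound on $M_0$.

(Step 4: the remaining vectors.) Let $v\in M_0$, and let $v_{ij}$ be its component with pattern $\{i,j\}$, $i\ne j$. Since $\check h$ preserves the set of occupied rows, the component of $Xv$ with pattern $\{(i,p),(j,p')\}$ is $T^i_{pq}(h)T^j_{p'q}(h)v_{ij}$. This vanishes, and hence so does $Q_{pq}(h)Q_{p'q}(h)v_{ij}$. Thus $v_{ij}\in K_1\cap K_2=0$, and
\[
M_0\subset\bigoplus_{i\in A}H^\circ_{\{i\}}\cong H^\circ_{\{1\}}\otimes\CC^4 .
\]
As $M_0$ is invariant, each $g\in\GG_A$ agrees on it with its compression $T^1(g)$. So the $C^*$-algebra generated by $\GG_A$ on $M_0$ is a quotient of a $C^*$-subalgebra of the $4\times4$ matrices over $\calA_{\{1\}}$. An irreducible representation of a $C^*$-subalgebra occurs in the restriction of an irreducible representation of the ambient algebra, so here it has dimension at most four. Taking the supremum over irreducible representations gives $\norm{w_a-1}\le\norm w_*$ on $M_0$.
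\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
By Lemmas~\ref{lem:tame} and~\ref{lem:K}, the vector $b(w'_a)$ lies in $K\cap H_A$. Its norm is at most $\abs{w'}$, so Lemma~\ref{lem:sixteen} contradicts \eqref{eq:contra}.
\end{proof}

\section{A spectral gap for root gates}\label{sec:casimir}

With the operator norm, $\su(2)$ is a Euclidean space with orthonormal basis $\ii\sigma^1,\ii\sigma^2,\ii\sigma^3$. A \emph{frame of scale $\varrho$} is a triple $u_r=\exp A_r$ with $\norm{A_r-\varrho\,\ii\sigma^r}<\varrho/10$ for $r=1,2,3$.

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item[(a)] For each nontrivial word $\omega$ in two letters there are integers $\ell,m,C\ge1$ with the following property. From any frame of sufficiently small scale $\varrho$ one obtains a frame of scale $(m\varrho)^\ell$ with entries $\omega(v_r,v_r')$, where $v_r,v'_r$ are words of length at most $C$ in the given frame.
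\item[(b)] There are absolute constants $m_0,C_0\ge1$ with the following property. From frames $\bu,\bu'$ of sufficiently small scales $\varrho,\varrho'$ one obtains a frame $\bu\star\bu'$ of scale $m_0^2\varrho\varrho'$ with entries $[v_r,v'_r]$, where $v_r$ and $v'_r$ are words of length at most $C_0$ in $\bu$ and $\bu'$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $X\in\su(2)$. Expand $mX$ in the basis $A_r/\varrho$ and round the coefficients to integers. This gives a word $v$ of length $\mathcal O_X(m)$ with
\[
\log v=m\varrho\,\big(X+\mathcal O(1/m)+\mathcal O_{X,m}(\varrho)\big).
\]

The word map of $\omega$ on $\SU(2)^2$ is analytic, and it is nonconstant because $\SU(2)$ contains free groups. So the Taylor series of $\log\omega(e^X,e^Y)$ has a nonzero leading term $p(X,Y)$, homogeneous of some degree $\ell$. This term is equivariant under rotations of $\su(2)$. By scaling and rotating, we find $X_r,Y_r$ with $p(X_r,Y_r)=\ii\sigma^r$. The corresponding words satisfy
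\[
\log\omega(v_r,v'_r)=(m\varrho)^\ell\big(\ii\sigma^r+\mathcal O_\omega(1/m)+\mathcal O_{\omega,m}(\varrho)\big).
\]
Taking $m$ large and then $\varrho$ small proves (a). Part (b) follows in the same way from
\[
\log[e^X,e^Y]=XY-YX+\mathcal O\big(\norm X\norm Y(\norm X+\norm Y)\big).\qedhere
\]
\end{proof}

Call $s=-\log(m_0^2\varrho)$ the \emph{level} of a frame of scale $\varrho$. Levels add under $\star$. With $C_1=4C_0$, the triangle inequality gives, for every $N$,
\begin{equation}\label{eq:star}
d(\bu\star\bu';\xi)\le C_1\big(d(\bu;\xi)+d(\bu';\xi)\big).
\end{equation}
Put $\kappa=1/(2C_1)$. In a representation of $\SU(E_N)$, let $\Delta_\bu$ be the operator $\Delta$ evaluated at $\bu$, so that $\langle\xi,\Delta_\bu\xi\rangle=d(\bu;\xi)^2$.

\begin{lemma}\label{lem:contract}
There are integers $N\ge5$ and $L$ such that every frame $\bu$ of sufficiently large level $s$ has a successor frame $\bu^+$, of level in $[2s,Ls]$, with the following property. In every representation of $\SU(E_N)$, the vectors $\xi$ in the spectral subspace of $\Delta_\bu$ for $[0,N^{-2}]$ satisfy
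\[
d(\bu^+;\xi)\le\kappa\,d(\bu;\xi).
\]
\end{lemma}

\begin{proof}
Thom~\cite[Corollary~1.2]{Thom} proved that for every $D$ and $\gamma>0$, some nontrivial word in two letters is within $\gamma$ of the identity, in operator norm, on all of $\UU(D)^2$. Take such a word $\omega_0$ for $D=16$ and $\gamma=1/(8C_0^2)$. Its centralizer in the free group is cyclic, so some $v$ in the sixth derived subgroup does not commute with it. Then $\omega=[\omega_0,v]$ is a nontrivial element of the sixth derived subgroup, and it is within $1/(4C_0^2)$ of the identity on $\UU(16)^2$.

Apply Lemma~\ref{lem:frames}(a) with $\omega$ to $\bu$. Then replace the frame by its $\star$-product with itself, $J\ge2$ times, and call the result $\bu^+$. Its level is $2^J(\ell s+c)$ for a constant $c$. For large $s$ this lies in $[2s,Ls]$, where $L=2^{J+1}\ell$.

After $j$ of these steps, the entries are values at $\bu$ of words in $\FF^{(6)}$. Their lengths are at most $(4C_0)^jL_0$, where $L_0$ depends only on $\omega$. Let $\gamma_j$ be their largest norm $\norm\cdot_*$. The inequality $\norm{[g,h]-\one}\le2\norm{g-\one}\norm{h-\one}$ gives $\gamma_{j+1}\le2(C_0\gamma_j)^2$, so $2C_0^2\gamma_j\le2^{-2^j}$. Hence each entry of $\bu^+$ has the form $[w,w'](\bu)$, where $w,w'\in\FF^{(6)}$ and
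\[
\norm w_*,\norm{w'}_*\le2^{-2^{J-1}},\qquad \abs w,\abs{w'}\le(4C_0)^JL_0 .
\]
Fix $J$ so that the product of these two bounds is at most $\kappa/8$.

Only finitely many words can occur. So one $N$ serves in Proposition~\ref{prop:second} for all pairs of them, with $\eta=\kappa/8$. The vectors $\xi$ in the statement satisfy the hypothesis of that proposition. For unitaries $g,h$,
\[
\norm{([g,h]-1)\xi}\le\norm{(g-1)(h-1)\xi}+\norm{(h-1)(g-1)\xi}.
\]
Therefore $d(\bu^+;\xi)\le\sqrt3\cdot2\cdot(\kappa/4)\,d(\bu;\xi)\le\kappa\,d(\bu;\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Take $N$ from Lemma~\ref{lem:contract}. Let $\mathcal U$ be the set of frames of one fixed, sufficiently large level $s_0$. By complete reducibility we may take $\xi$ in a nontrivial irreducible representation $\pi$. Put $\epsilon=d(\bu;\xi)$. We must show that $\norm\xi=\mathcal O(\epsilon)$. Constants may depend on $N,L,s_0$, but not on $\pi$ or on $\bu\in\mathcal U$.

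(Step 1: iterating the contraction.) Let $\bu_0=\bu$ and $\bu_{k+1}=\bu_k^+$, with levels $s_k$. Let $\xi_0=\xi$, and let $\xi_{k+1}$ be the projection of $\xi_k$ onto the spectral subspace of $\Delta_{\bu_k}$ for $[0,N^{-2}]$. This projection does not increase $d(\bu_k;\cdot)$, and it moves $\xi_k$ by at most $N\,d(\bu_k;\xi_k)$. By Lemma~\ref{lem:contract}, $d(\bu_k;\xi_k)\le\kappa^k\epsilon$. So $\xi_k$ converges to a vector $\zeta$ with
\begin{equation}\label{eq:zeta}
\norm{\zeta-\xi_k}\le2N\kappa^k\epsilon,\qquad d(\bu_k;\zeta)\le8N\kappa^k\epsilon .
\end{equation}

(Step 2: reaching every scale.) Let $s\ge s_0$. Since $s_{k+1}\le Ls_k$, the greedy algorithm gives integers $0\le j_k\le L$ with $s-s_0<\sum_kj_ks_k\le s$. For each $j_k\ne0$, form a $\star$-product of $j_k$ copies of $\bu_k$. Then combine these frames in decreasing order of $k$, so that the $k$-th one passes through at most $k+1$ further products. By \eqref{eq:star} and \eqref{eq:zeta}, the resulting frame $\mathbf v$ has level in $(s-s_0,s]$ and
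\begin{equation}\label{eq:allscales}
d(\mathbf v;\zeta)\le(2C_1)^L\sum_{k\ge0}C_1^{k+1}\,8N\kappa^k\epsilon=\mathcal O(\epsilon).
\end{equation}

(Step 3: the root gates span the Lie algebra.) For $X\in\su(2)$, write $X_a\in\su(E_N)$ for the generator of the root gates $(e^{\tau X})_a$. We claim that these elements span $\su(E_N)$. Under $S_N$, the traceless operators on $E_N$ split into three inequivalent irreducible modules, with partitions $(N-2,1,1)$, $(N-2,2)$, and $(N-1,1)$. The first consists of the antisymmetric matrices, and the second of the symmetric matrices with zero diagonal. For roots $\alpha,\beta$ with disjoint supports, the complex span of the $X_a$ contains
\[
\alpha\beta^T-\beta\alpha^T,\qquad\alpha\beta^T+\beta\alpha^T,\qquad\alpha\alpha^T-\beta\beta^T .
\]
These have nonzero components in the three modules, respectively. The span is $S_N$-invariant, so the claim follows.

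(Step 4: the Casimir operator.) Let $\pi_*$ be the Lie algebra representation, and let $\{Z_j\}$ be a Hilbert--Schmidt orthonormal basis of $\su(E_N)$. By Schur's lemma, $-\sum_j\pi_*(Z_j)^2=\lambda^2\one$, with $\lambda>0$ independent of the basis. In particular $\norm{\pi_*(Z)}\le\lambda\norm Z_2$ for all $Z$. If $Z$ has eigenvalues $\ii,-\ii,0,\dots,0$, then $\pi_*(Z)$ is nonzero with spectrum in $\ii\ZZ$, so $\lambda\ge1/\sqrt2$.

By Step~2 we can thus choose $\mathbf v=(e^{A_r})_r$ satisfying \eqref{eq:allscales}, with a scale $\varrho$ such that $c\le\varrho\lambda\le1$. Then $\norm{\pi_*((A_r)_a)}<2$. Using $\abs{e^{\ii x}-1}\ge\abs x/2$ for $\abs x\le2$, then the definition of a frame, and then Step~3, we get
\[
d(\mathbf v;\zeta)^2\ge\frac14\E_a\sum_r\norm{\pi_*((A_r)_a)\zeta}^2
\ge c'\varrho^2\sum_j\norm{\pi_*(Z_j)\zeta}^2=c'\varrho^2\lambda^2\norm\zeta^2 .
\]
So $\norm\zeta=\mathcal O(\epsilon)$, and \eqref{eq:zeta} with $k=0$ completes the proof.
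\end{proof}

\section{From an invariant subspace to the whole group}\label{sec:transfer}

We say that a finite subset $\Sigma$ of a compact group \emph{has a gap} if, for some constant $C$, every vector in every representation satisfies $\norm{\xi-\Pi\xi}\le C\max_{\sigma\in\Sigma}\norm{\sigma\xi-\xi}$. We use the following theorem.

\begin{theorem}[Benoist and de Saxc\'e~\cite{BdS}]\label{thm:BdS}
Let $\mu$ be a symmetric probability measure on a connected compact simple Lie group $G$. Suppose that there are $C,c>0$ such that, for all large $k$ and all proper closed subgroups $H$,
\[
\mu^{*k}\{g:\operatorname{dist}(g,H)\le e^{-Ck}\}\le e^{-ck}.
\]
Then the averaging operator of $\mu$ has norm less than one on the mean-zero functions in $L^2(G)$.
\end{theorem}

\begin{proposition}\label{prop:transfer}
Let a finite set $R\subset\UU(D)$ generate a group $\Gamma$ with dense image in $\PU(D)$. Suppose that a finite set $\Sigma\subset\Gamma$ preserves a subspace $E\subset\CC^D$ with $\dim E\ge4$, and that its restriction to $E$ lies in $\SU(E)$ and has a gap there. Then $R$ has a gap in $\PU(D)$.
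\end{proposition}

\begin{proof}
Let $\calQ$ be the Euclidean space of traceless symmetric operators on the real vector space $\su(D)$. The group $\PU(D)$ acts on it orthogonally. Let $\calQ_E\subset\calQ$ consist of the traceless symmetric operators on $\su(E)$, extended by zero, and let $\phi:\calQ\to\calQ_E$ be the orthogonal projection. The elements of $\Sigma$ commute with $\phi$ and act on $\calQ_E$ through their restrictions to $E$.

(Step 1: translates of $\phi$ detect every vector.) Suppose that $\phi(gq)=0$ for all $g\in\PU(D)$. Then the bilinear form $q$ is a multiple of the inner product on $\su(E')$, for every subspace $E'$ of dimension $\dim E$. Any two rank-two elements of $\su(D)$ lie in a common $\su(E')$, and such elements span $\su(D)$. So $q$ is scalar, and hence zero. By density and compactness, there are a finite set $F\subset\Gamma$ and $c_0>0$ with
\begin{equation}\label{eq:detect}
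\max_{\gamma\in F}\norm{\phi(\gamma q)}\ge2c_0\norm q\qquad(q\in\calQ).
\end{equation}

(Step 2: orbits in $\calQ_E$ are spread out.) There is $C_2$ such that, for $y,y'\in\calQ_E$ with $\norm y\ge c_0$ and for all $\delta>0$,
\begin{equation}\label{eq:orbit}
\Pr_{h\sim\SU(E)}\big[\norm{hy-y'}\le\delta\big]\le C_2\delta .
\end{equation}
Indeed, the adjoint representation is irreducible, so $\calQ_E$ has no nonzero fixed vector. By compactness, some unit-speed one-parameter subgroup moves $y$ with speed at least a fixed multiple of $\norm y$. A short arc of it contains $\Omega(1/\delta)$ points at mutual distances greater than $4\delta$. The balls of radius $2\delta$ centered on the orbit all have the same probability, and \eqref{eq:orbit} follows.

(Step 3: functions with small support are moved.) Let $\delta\le1/2$, and let $f\in L^2(\calQ)$ be supported on $M\le1/(4C_2\delta)$ balls of radius $\delta$ centered on the unit sphere. We claim that
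\begin{equation}\label{eq:FK}
\norm f\le C_3\max_{g\in R}\norm{gf-f},
\end{equation}
with $C_3$ independent of $\delta$ and $f$. By \eqref{eq:detect}, some translate $f'=\gamma f$ with $\gamma\in F$ has at least a fraction $1/\abs F$ of its squared norm on $\{q:\norm{\phi(q)}\ge c_0\}$. Define a function on $\calQ_E$ by
\[
\tilde f(y)=\one[\norm y\ge c_0]\ \Big(\int_{\ker\phi}\abs{f'(y+z)}^2\,\mathrm dz\Big)^{1/2}.
\]
Then $\norm{\tilde f}^2\ge\norm f^2/\abs F$. For $\sigma\in\Sigma$, the triangle inequality in $L^2(\ker\phi)$ gives
\[
\norm{\sigma\tilde f-\tilde f}\le\norm{\sigma f'-f'}=\norm{\gamma^{-1}\sigma\gamma f-f}.
\]
The elements $\gamma^{-1}\sigma\gamma$ have bounded word length in $R$, so the right side is $\mathcal O(\max_{g\in R}\norm{gf-f})$.

On the other hand, $\tilde f$ is supported on $M$ balls of radius $\delta$. The Cauchy--Schwarz inequality on each $\SU(E)$-orbit, together with \eqref{eq:orbit}, gives $\norm{\Pi\tilde f}^2\le C_2M\delta\norm{\tilde f}^2\le\norm{\tilde f}^2/4$. Thus $\norm{\tilde f}\le2\norm{\tilde f-\Pi\tilde f}$, and the gap of $\Sigma$ in $L^2(\calQ_E)$ proves \eqref{eq:FK}.

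(Step 4: non-concentration.) Let $\mu$ be the equal mixture of the point mass at the identity and the uniform measure on $R\cup R^{-1}$. Let $m$ be the size of its support, and let $T$ be its averaging operator on $L^2(\calQ)$, so that $0\preceq T\preceq1$. By \eqref{eq:FK}, there is $c_1>0$ such that
\[
\norm{Tf}^2\le\langle f,Tf\rangle\le(1-c_1)\norm f^2
\]
for all $f$ as in Step~3. Take $k$ large and $\delta=(2m)^{-k}$. Let $f$ be the indicator of the $\delta$-ball about a unit vector $q$. For $j\le k$, the function $T^jf$ is supported on at most $m^k=2^{-k}/\delta$ balls, so Step~3 applies to it. Hence $\norm{T^kf}\le(1-c_1)^{k/2}\norm f$. Pairing $T^kf$ with the indicator of the $2\delta$-ball about any $q'$, we obtain
\begin{equation}\label{eq:nonconc}
\mu^{*k}\{g:\norm{gq-q'}\le(2m)^{-k}\}\le2^{\dim\calQ/2}(1-c_1)^{k/2},
\end{equation}
uniformly in $q$ and $q'$.

Let $H$ be a proper closed subgroup of $\PU(D)$. If $\dim H>0$, then $H$ fixes the projector onto its Lie algebra. The normalized traceless part of this projector is an $H$-fixed unit vector $q\in\calQ$. If $H$ is finite, Jordan's theorem, applied to its preimage in $\SU(D)$, places $H$ in $\mathcal O_D(1)$ left cosets of a maximal torus. We then take the vector $q$ associated with that torus. In both cases the orbit $Hq$ has $\mathcal O_D(1)$ points. The map $g\mapsto gq$ is Lipschitz uniformly in $q$, so \eqref{eq:nonconc} verifies the hypothesis of Theorem~\ref{thm:BdS}. By the Peter--Weyl theorem, its conclusion gives a gap for $R$ in all representations.
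\end{proof}

\section{Universal gate sets}\label{sec:gates}

Let $N$ and $\mathcal U$ be as in Theorem~\ref{thm:root}, and set $n_0=8N$.

\begin{proposition}\label{prop:local}
For every universal $S\subset\UU(4)$, the set $R=\{g_{ij}:g\in S,\ i\ne j\in[n_0]\}$ has a gap in $\PU(2^{n_0})$.
\end{proposition}

\begin{proof}
The group $\Gamma$ generated by $R$ has dense image in $\PU(2^{n_0})$. It is normalized by the permutations of the qubits. Let $\tilde\Gamma$ be the group generated by $\Gamma$ and these permutations. We first find root gates in $\tilde\Gamma$.

(Step 1: a gate that conserves excitations.) By universality, some $g$ in the group generated by $S$ maps the singlet to a state $\psi$ with Schmidt coefficients $\cos\varphi,\sin\varphi$, where $0<\varphi<\pi/10$. Put
\[
\mathsf r=g\cdot\mathrm{SWAP}\cdot g^{-1}=\one-2\ket\psi\!\bra\psi .
\]
Choose an orthonormal basis for the first qubit and another for the second, such that
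\[
\ket\psi=\cos\varphi\ket{10}+\sin\varphi\ket{01}.
\]
Call $4N$ of the qubits \emph{left} and the other $4N$ \emph{right}. Use the first basis on all left qubits and the second on all right qubits. Let $\ket x$ be the state in which qubit $x$ is $\ket1$ and all others are $\ket0$. For $x$ left and $y$ right, $\mathsf r_{xy}\in\tilde\Gamma$ preserves the span of these states, and acts there as the reflection in $\cos\varphi\ket x+\sin\varphi\ket y$. Permutations within either side permute the states $\ket x$.

(Step 2: plane rotations.) Label the left and right qubits $x_{k,j}$ and $y_{k,j}$, where $k\in[N]$ and $j\in\ZZ_4$. Put
\[
\alpha_k=\frac12\sum_j\ii^j\ket{x_{k,j}},\qquad\beta_k=\frac12\sum_j\ii^j\ket{y_{k,j}},\qquad e_k=\frac{\alpha_k+\beta_k}{\sqrt2}.
\]
The following elements of $\tilde\Gamma$ preserve the span of all the $\alpha_k$ and $\beta_k$.
\begin{itemize}
\item Permutations of the index $k$.
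\item Cyclic shifts of $j$ for one $k$ on one side. They multiply a single $\alpha_k$ or $\beta_k$ by a power of $\ii$.
\item The products $\prod_j\mathsf r_{x_{k,j}y_{l,j}}$. They act as the reflections in $\cos\varphi\,\alpha_k+\sin\varphi\,\beta_l$.
\end{itemize}
Composing the last reflection with the sign change of $\alpha_k$ gives the rotations by $\pm2\varphi$ in the plane of $\alpha_k$ and $\beta_l$. For $k\ne l$, rotate $\alpha_k$ toward $\beta_l$ and $\beta_k$ toward $\alpha_l$. The product preserves the span of $e_1,\dots,e_N$, and rotates $e_k$ toward $e_l$ by $2\varphi$.

Identify this span with $\CC^N$. Let $\Gamma'\subset\UU(N)$ consist of the restrictions of the elements of $\tilde\Gamma$ that preserve it. Then $\Gamma'$ contains the permutation matrices, the phase $\ii$ on any one coordinate, and the rotations just constructed. So it contains the matrix $u^{(k,l)}$, which acts as $u$ on $(e_k,e_l)$, for every $u$ in
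\[
\Lambda_0=\big\langle e^{2\ii\varphi\sigma^1},e^{2\ii\varphi\sigma^2}\big\rangle .
\]
In $\SO(3)$ these two generators have different axes and order at least six. No proper closed subgroup contains two such elements, so $\Lambda_0$ is dense in $\SU(2)$.

(Step 3: root gates.) Let $a\subset[N]$ be a quadruple and let $u\in\Lambda_0$. The element $\tilde u=u^{(a_1,a_3)}u^{(a_2,a_4)}$ acts as $u$ on each of the two planes with bases $(e_{a_1}\pm e_{a_2},\,e_{a_3}\pm e_{a_4})$. The transposition $\tau=(a_1\,a_2)$ is trivial on the plus plane and acts as $-\sigma^3$ on the minus plane. Therefore
\[
[\tilde u,\tau]=[u,\sigma^3]_a,\qquad \tilde u\,v_a\,\tilde u^{-1}=(uvu^{-1})_a .
\]
So the group $\Lambda=\{v\in\SU(2):v_a\in\Gamma'\text{ for all }a\}$ is noncentral and is normalized by $\Lambda_0$. Its closure is normal in $\SU(2)$, and hence $\Lambda$ is dense.

(Step 4: removing the permutations.) Let $m=n_0!$. The $m$-th power of any element of $\tilde\Gamma$ lies in $\Gamma$. The $m$-th powers of elements of $\Lambda$ are still dense in $\SU(2)$, so three of them form a triple $\bu\in\mathcal U$. Each $(u_r)_a$ is then the restriction of an element of $\Gamma$. These finitely many elements preserve $E_N$, and by Theorem~\ref{thm:root} their restrictions have a gap in $\SU(E_N)$. Proposition~\ref{prop:transfer} completes the proof.
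\end{proof}

\begin{remark}
Step 1 uses that the swap of two qubits is the reflection in a single vector. For qudits of higher dimension, or for generic gates on three or more qubits, the conjugated swap has a larger $(-1)$-eigenspace and this construction does not apply. We leave those cases open, as well as nearest-neighbor circuits without a swap gate.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a representation of $\PU(2^n)$ and a vector $\xi$ with $\Pi\xi=0$. Let $M=\E_{g}\E_{i\ne j}g_{ij}$. Below, $\gtrsim$ hides positive constants that depend only on $S$. Expressing a variance by two independent samples, and keeping only equal gates on disjoint pairs, we have
\[
\norm\xi^2-\norm{M\xi}^2=\frac12\E\norm{g_{ij}\xi-g'_{kl}\xi}^2
\gtrsim\sum_{g\in S}\ \E_{i,j,k,l\text{ distinct}}\norm{g_{kl}^{-1}g_{ij}\xi-\xi}^2 .
\]

The commutators of words in $S$ generate a dense subgroup of $\PU(4)$. A dense subgroup of a compact simple Lie group has a finitely generated dense subgroup, so some finite set $S'$ of these commutators is universal. Take six distinct qubits $i,j,k,l,p,q$. For words $w,w'$ in $S$, the elements $g_{kl}^{-1}g_{ij}$ generate $w_{ij}$ times a unitary on $k,l$, and the elements $g_{pq}^{-1}g_{ij}$ generate $w'_{ij}$ times a unitary on $p,q$. The commutator of these two products is $[w,w']_{ij}$. Hence
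\[
\norm\xi^2-\norm{M\xi}^2\gtrsim\sum_{g\in S'}\E_{i\ne j}\norm{g_{ij}\xi-\xi}^2 .
\]

Let $\Pi_A$ project onto the vectors fixed by all unitaries on a set $A$ of qubits. Apply Proposition~\ref{prop:local} to $S'$ on every $A$ with $\abs A=n_0$, and average over $A$. The last sum is then
\[
\gtrsim\E_{\abs A=n_0}\norm{\xi-\Pi_A\xi}^2\ge\E_{i\ne j}\norm{\xi-\Pi_{\{i,j\}}\xi}^2 .
\]
Baer and Haah's bound for Haar random gates~\cite[Theorem~1.3(3) with Lemma~1.24]{BH} states that
\[
\E_{1\le i<n}\big(1-\Pi_{\{i,i+1\}}\big)\succeq\frac{2^{-55}}{n-1}\,(1-\Pi).
\]
Averaging over relabelings of the qubits gives the same bound for a uniformly random pair. We conclude that $\norm\xi^2-\norm{M\xi}^2\gtrsim\norm\xi^2/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, the moment operator of $k$ gates is within $e^{-c_Sk/n}$ of the Haar moment operator. A distance of at most $\eps8^{-nt}$ implies relative error $\eps$; see~\cite{BHH} and~\cite[proof of Corollary~1.2]{HLT}. This proves (i).

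For (ii), let $B\subset\PU(2^n)$ be the ball of radius $\eps/2$ about the identity, for the operator norm distance minimized over phases. A volume estimate gives Haar measure $\abs B\ge\eps^{\mathcal O(4^n)}$. In the regular representation, for every $U$,
\[
\langle M^k\one_B,\one_{UB}\rangle\ge\abs B^2-e^{-c_Sk/n}\abs B .
\]
This is positive for some $k=\mathcal O_S(n4^n\log1/\eps)$. Then a product $V$ of $k$ gates satisfies $VB\cap UB\ne\emptyset$, so $V$ is within $\eps$ of $U$.
\end{proof}

\appendix

\section{Pauli rotations by a fixed angle}\label{sec:pauli}

Let $\mathbf P_n$ be the set of nonidentity $n$-qubit Pauli operators.

\begin{proposition}\label{prop:pauli}
For every $\theta\notin\frac\pi2\ZZ$ there is $c_\theta>0$ such that, for all $n\ge n_0$ and all representations $\rho$ of $\PU(2^n)$,
\[
\norm[\Big]{\E_{\theta'\in\{0,\theta\}}\ \E_{P\in\mathbf P_n}\rho(e^{\ii\theta'P/2})-\Pi}\le1-c_\theta .
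\]
\end{proposition}

\begin{proof}
The rotations of $\RR^3$ by $\theta$ about the coordinate axes generate a group that is normalized by the octahedral group and is not contained in it. The octahedral group is a finite maximal closed subgroup of $\SO(3)$, so these rotations generate a dense subgroup. Applying this to each triple of anticommuting Paulis that spans a copy of $\su(2)$, we see that $\{e^{\ii\theta P/2}:P\in\mathbf P_2\}$ is universal.

Let $K_P$ project onto the vectors fixed by all rotations about $P$. By Proposition~\ref{prop:local} on the first $n_0$ qubits, $\norm{\xi-K_{\sigma^3\otimes\one}\xi}^2$ is at most a constant times a fixed finite sum of terms $\norm{\rho(e^{\ii\theta P/2})\xi-\xi}^2$. Conjugate this inequality by a uniformly random Clifford unitary. Neither side depends on the signs of the Paulis, so
\[
\E_P\norm{\rho(e^{\ii\theta P/2})\xi-\xi}^2\ge c\,\E_P\norm{\xi-K_P\xi}^2\ge\frac c{16}\norm{\xi-\Pi\xi}^2 ,
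\]
where $c>0$ depends only on $\theta$. The second inequality is the gap for uniformly random angles~\cite[Theorem~1.3(1)]{BH}. The proposition follows by convexity from the identity $\norm{(\xi+V\xi)/2}^2=\norm\xi^2-\norm{V\xi-\xi}^2/4$ for unitary $V$.
\end{proof}

\end{document}
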